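# A short proof of global convergence for a trust-region self-consistent field method

Claude

*Autonomous unpublished manuscript*

A self-consistent field code can run unattended only if its iterations behave well from any initial guess. For closed shell restricted Hartree–Fock calculations in a finite basis, Francisco, Martínez, and Martínez gave a trust-region algorithm whose limit points are all stationary. Their theorem is proved here directly, with no added hypothesis. Each iteration is shown to gain a fixed fraction of what could be gained by minimizing the true energy plus a fixed quadratic penalty. The theorem follows by passing to the limit in this one inequality, and only Taylor's formula and the Lagrange multiplier rule are quoted. The argument also covers their general Levenberg–Marquardt algorithm (Lipschitz gradient, regular constraints, bounded model Hessians), provided that the first positive penalty parameters of the iterations are uniformly bounded. This proviso holds automatically for the Hartree–Fock algorithm, and an example shows that it cannot be dropped in general.

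## I. INTRODUCTION

Most electronic structure calculations begin with a self-consistent field (SCF) iteration. Its simplest form, the repeated diagonalization of the Fock matrix, may oscillate forever. Level shifting [1] and Pulay's DIIS extrapolation [2] are the traditional remedies. Cancès and Le Bris [3] proved convergence of level shifting for sufficiently large shifts, and Thøgersen *et al.* [4] controlled the steps by means of trust regions.

Throughout this paper, an algorithm is called *globally convergent* if, from every initial point, it either stops at a stationary point or generates an infinite sequence whose limit points are all stationary. These points need not be minimizers.

In 2004, Francisco, Martínez, and Martínez [5] obtained this property for an algorithm that combines fixed-point steps, penalized steps, and arbitrary accelerations that do not raise the energy. Their proof converts the penalized subproblems into trust-region subproblems, studies the resulting radii, and then invokes the theory of Martínez and Santos [6]. Density-based [7] and nonmonotone [8] variants followed.

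Related methods have since been analyzed on general closed sets. The shortest such analysis known to us is that of Pauwels [9], for projected gradients with a small fixed step (see also Ref. 10). Olikier and Waldspurger [11] treated backtracking. Aravkin, Baraldi, and Orban [12] and vom Dahl, De Marchi, and Kanzow [13] treated tests that compare actual and predicted reductions. Drusvyatskiy, Ioffe, and Lewis [14] studied general models with a two-sided error bound, and used Ekeland's principle to deduce near-stationarity from a short step or a small model decrease.

Here we give a direct proof of the main theorem of Ref. 5 (Theorem B.4 there). It has the following features:

(1) It covers the algorithm as published, with every admissible choice of iteration type and acceleration.

(2) It uses no trust-region radii, no estimate of step lengths, and no argument by contradiction.

(3) Its only limiting operation uses the continuity of the energy and of the norm.

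The ingredients have precedents. Comparing the minimum of a regularized model with the penalized objective at an arbitrary point is a device of Nesterov and Polyak [15], which also appears in Refs. 14 and 16. The bound on the penalty parameter is the usual backtracking argument [16]. The optimality inequality that we reach is the one obtained in Ref. 9 for projected gradients. Our contribution is to show that the comparison survives the acceptance test of Ref. 5, and that it can then replace the rest of the convergence theory.

Section II outlines the argument. Section III states the problem and the algorithm. Section IV contains the theorem, its proof, and a comparison with earlier proofs, and Sec. V gives our conclusions. The appendixes deal with the Fock matrix and with the general Levenberg–Marquardt algorithm.

## II. ALGORITHMIC OVERVIEW

At each iteration a quadratic model of the energy, plus a multiple of the squared distance to the current point, is minimized over the whole feasible set. The minimizer is accepted if the energy falls by a given fraction of the predicted amount. After a rejection, the model is simplified or the penalty is increased.

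The analysis rests on two observations:

(1) A penalty that dominates the error of the model forces acceptance. Hence the penalties stay bounded.

(2) The trial point is a *global* minimizer of the penalized model. Hence it can be compared with any feasible point $y$, and this point can be held fixed while the iterations proceed.

## III. FULL ALGORITHMIC DESCRIPTION

### A. Nonlinear programming problem

Consider $2N$ electrons and $K\ge N$ basis functions, with positive definite overlap matrix $S$. Let $H$ be the core Hamiltonian and $F(X)$ the Fock matrix (Appendix A). The problem is

$$\text{Minimize } E_{\rm SCF}(X)=\operatorname{tr}X^T[F(X)+H]X\quad\text{subject to}\quad X^TSX=I,\ \ X\in\mathbb R^{K\times N}.\tag{1}$$

We stack the columns of $X$ into a vector $x$, write $f(x)=E_{\rm SCF}(X)$, and call $\mathcal R$ the feasible set. The function $f$ is a polynomial, and its gradient corresponds to the matrix $4F(X)X$. Put

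$$A=\operatorname{diag}(S,\dots,S),\qquad \|s\|^2=s^TAs.$$

The set $\mathcal R$ is a closed subset of the sphere $\|x\|^2=N$, so it is compact.

At a feasible $X$, the derivative of $X\mapsto X^TSX$ sends $X\Lambda/2$ to $\Lambda$ for every symmetric $\Lambda$. The $N(N+1)/2$ distinct constraints therefore have linearly independent gradients. By the multiplier rule [17], a minimizer on $\mathcal R$ of any smooth function then satisfies the Lagrange conditions. A feasible point is *stationary* if it satisfies these conditions for $f$, that is, if

$$F(X)X=SX\Lambda\quad\text{for some symmetric }\Lambda.\tag{2}$$

In particular, $x\in\mathcal R$ is stationary whenever, for some constant $C$,

$$f(x)\le f(y)+C\|y-x\|^2\qquad\text{for all }y\in\mathcal R.\tag{3}$$

Indeed, the right-hand side is then minimized on $\mathcal R$ at $y=x$, where its gradient is $\nabla f(x)$.

### B. Nonlinear programming algorithm

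The following is Algorithm 5.1 of Ref. 5. We write $g^k=\nabla f(x^k)$.

**Algorithm 3.1**

*Step 1.* Take $\alpha\in(0,1/2)$, $0<\sigma_{\min}<\sigma_{\max}<\infty$, and $x^0\in\mathcal R$. Put $k=0$ and $\sigma_0=1$.

*Step 2.* Select ${\rm type}(k)\in\{1,2\}$ freely.

*Step 3.* Put $t=0$. For type 1, let $B_k=\operatorname{diag}(4F(X^k),\dots,4F(X^k))$. For type 2, let $B_k=\sigma_kA$, where for $k>0$ the number $\sigma_k$ is the point of $[\sigma_{\min},\sigma_{\max}]$ closest to

$$(x^k-x^{k-1})^T(g^k-g^{k-1})\big/\|x^k-x^{k-1}\|^2 .$$

*Step 4.* Find a global minimizer $z$ on $\mathcal R$ of

$$Q_{k,t}(y)=(g^k)^T(y-x^k)+\tfrac12(y-x^k)^TB_k(y-x^k)+\tfrac12t\sigma_k\|y-x^k\|^2.\tag{4}$$

Stop if $Q_{k,t}(z)=0$.

*Step 5.* If

$$f(z)\le f(x^k)+\alpha Q_{k,0}(z),\tag{5}$$

take any $x^{k+1}\in\mathcal R$ with $f(x^{k+1})\le f(z)$, increase $k$ by one, and return to Step 2. Otherwise:

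(1) for type 1, change the type to 2 and return to Step 3;

(2) for type 2, replace $t$ by $\max\{1,2t\}$ and return to Step 4. □

For type 1 the last term of Eq. (4) is absent, since $t=0$. We record two immediate properties, in which $\bar\sigma=\max\{\sigma_0,\sigma_{\max}\}$.

(a) The trial point $z$ exists by compactness. Since $x^k$ is feasible,

$$Q_{k,0}(z)\le Q_{k,t}(z)\le Q_{k,t}(x^k)=0.\tag{6}$$

Unless the algorithm stops, we have $Q_{k,0}(z)<0$, so $f$ decreases strictly from one iterate to the next. In particular, the denominator in Step 3 is never zero.

(b) There is $L>0$, independent of $k$ and of the type, such that

$$|f(y)-f(x^k)-Q_{k,0}(y)|\le L\|y-x^k\|^2\qquad\text{for all }y\in\mathcal R.\tag{7}$$

By Taylor's formula, the quantity inside the bars is $\frac12(y-x^k)^T[\nabla^2f(\xi)-B_k](y-x^k)$ for some $\xi$ with $\|\xi\|^2\le N$. The Hessian is bounded on this ball. The matrices $B_k$ are bounded because $F$ is continuous on $\mathcal R$ and $\sigma_k\le\bar\sigma$.

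## IV. GLOBAL CONVERGENCE

### A. The convergence theorem

**Theorem 4.1.** *Let Algorithm 3.1 be applied to problem (1), with any initial point and any admissible choices in Steps 2, 4, and 5.*

(1) *If the algorithm stops at iteration $k$, then $x^k$ is stationary.*

(2) *In an iteration of type 2, the test (5) holds for all sufficiently large $t$. If $x^k$ is not stationary, then $x^{k+1}$ is obtained after finitely many trials.*

(3) *If the algorithm does not stop, then $\{x^k\}$ has a limit point, and each of its limit points is stationary.*

*Proof.* Put $\theta=2L/(1-\alpha)$. If $t\sigma_k\ge\theta$, then Eqs. (7), (4), and (6) give

$$\begin{aligned}f(z)-f(x^k)&\le Q_{k,0}(z)+\tfrac12(1-\alpha)t\sigma_k\|z-x^k\|^2\\&=\alpha Q_{k,0}(z)+(1-\alpha)Q_{k,t}(z)\ \le\ \alpha Q_{k,0}(z),\end{aligned}\tag{8}$$

which is the test (5). Thus $t$ is increased only while $t\sigma_k<\theta$. It follows that every iteration ends after finitely many trials, and that $t\sigma_k\le\max\{\bar\sigma,2\theta\}$ at all times.

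Let $C=L+\max\{\bar\sigma/2,\theta\}$. By the minimality of $z$ and Eq. (7),

$$Q_{k,t}(z)\le Q_{k,t}(y)\le f(y)-f(x^k)+C\|y-x^k\|^2\qquad\text{for all }y\in\mathcal R.\tag{9}$$

If the algorithm stops, the left-hand side is zero, so $x^k$ satisfies Eq. (3) and is stationary. This proves the first two assertions.

If it never stops, Eqs. (5), (6), and (9) for the accepted trial point give

$$f(x^{k+1})-f(x^k)\le\alpha\left[f(y)-f(x^k)+C\|y-x^k\|^2\right]\qquad\text{for all }y\in\mathcal R.\tag{10}$$

Limit points exist by compactness. Let $x^*$ be one of them. The decreasing sequence $f(x^k)$ converges to $f(x^*)$, so the left-hand side of Eq. (10) tends to zero. Fix $y$ and pass to the limit along a subsequence converging to $x^*$. We obtain

$$0\le f(y)-f(x^*)+C\|y-x^*\|^2 .$$

This is Eq. (3), so $x^*$ is stationary. □

The proof gives slightly more than the statement. Every terminal point and every limit point satisfies the global inequality (3), with one constant $C$ that depends only on the problem and on $\alpha$ and $\bar\sigma$.

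### B. Comparison with earlier proofs

(a) The proof in Ref. 5 needs an equivalence between two kinds of subproblem (Proposition B.1 there) and two lemmas on the induced radii (Lemmas B.1 and B.2). It also needs three theorems of Ref. 6, the last of which must be rechecked under a modified assumption. Equations (8)–(10) replace all of these.

(b) The short argument of Ref. 9 first obtains a decrease proportional to the squared step. It deduces that the steps tend to zero, proves that limits of subproblem solutions solve the limiting subproblem, and only then reaches an inequality like (3). Reference 13, which works under weaker assumptions, also starts from vanishing steps, obtained by keeping the penalty away from zero. Our proof omits these intermediate stages, since the trial point no longer appears in Eq. (10).

The omission matters here, because the first trial of each iteration has no penalty. For type 1, expanding Eq. (4) gives

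$$Q_{k,0}(y)=2\operatorname{tr}Y^TF(X^k)Y-2\operatorname{tr}(X^k)^TF(X^k)X^k .$$

Both this function and $f$ are even, so $-z$ is an accepted trial point whenever $z$ is. Since $\|z-x^k\|^2+\|z+x^k\|^2=4N$, one of these two steps has length at least $\sqrt{2N}$, however small the energy decrease may be.

(c) The approach of Ref. 14 can use the model decrease in place of the step length, and it applies to nonsmooth objectives. It constructs nearby, almost stationary points by Ekeland's principle and passes to the limit in their slopes. To apply it here, one would still have to bound the penalties first. Once they are bounded, Eq. (10) finishes the proof without any auxiliary points.

## V. CONCLUSIONS

The global convergence of the trust-region SCF algorithm of Francisco, Martínez, and Martínez follows from one inequality, Eq. (10), and one passage to the limit. Accelerations need no separate treatment because they can only lower its left-hand side. As in the original theorem, we do not assert that the whole sequence converges, or that its limit points are minimizers or obey the Aufbau principle.

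The form of the energy enters only through the error bound (7). The same reasoning therefore applies to other smooth objectives under the assumptions of Appendix B.

## APPENDIX A: DEFINITIONS AND NOTATION

### 1. The Fock matrix

For real basis functions with two-electron integrals $(\mu\nu|\rho\lambda)$,

$$F(X)_{\mu\nu}=H_{\mu\nu}+\sum_{\rho,\lambda=1}^K\left[2(\mu\nu|\rho\lambda)-(\mu\lambda|\rho\nu)\right](XX^T)_{\rho\lambda}.$$

The permutation symmetries of the integrals make $F(X)$ symmetric and give $\nabla E_{\rm SCF}(X)=4F(X)X$.

### 2. Fock fixed points

Suppose that Eq. (2) holds, and write $\Lambda=UDU^T$ with $U$ orthogonal and $D$ diagonal. Since $F(XU)=F(X)$, we have $F(XU)XU=SXUD$. Thus $XU$ solves the SCF equations.

The residual $r(X)=F(X)X-SXX^TF(X)X$ is continuous and vanishes at stationary points. By compactness and Theorem 4.1, $r(X^k)\to0$ along every infinite run. Any positive tolerance on this residual is therefore met after finitely many iterations.

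## APPENDIX B: THE GENERAL LEVENBERG–MARQUARDT ALGORITHM

Reference 5 also states a convergence result for a general scheme, called Algorithm B.2 there. We show that the same proof covers it, after one necessary correction.

### 1. Assumptions and algorithm

Let $\mathcal R\subset\mathbb R^n$ be a closed set defined by finitely many smooth equations and inequalities, whose active gradients are linearly independent at each feasible point. Minimizers of continuously differentiable functions on $\mathcal R$ then satisfy the Karush–Kuhn–Tucker conditions [17], which now define stationarity. Let $\nabla f$ be Lipschitz, with Euclidean constant $L_f$, on an open convex set containing $\mathcal R$. Let $A$ be any symmetric positive definite matrix.

The scheme is Algorithm 3.1 without types and with two changes:

(1) Iteration $k$ uses any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and any symmetric $B_k$ with $\|B_k\|_2\le M$, where $M>0$ is fixed.

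(2) The first rejection replaces $t=0$ by some $t_{k,1}>0$. Each later rejection multiplies $t$ by a factor in $[\tau_{\min},\tau_{\max}]$, where $1<\tau_{\min}<\tau_{\max}<\infty$.

We assume that the subproblems have solutions, which is automatic when $\mathcal R$ is bounded.

### 2. Convergence

**Theorem B.1.** *Under these assumptions, the scheme stops only at stationary points, and each iteration needs finitely many trials. If all the $t_{k,1}$ are at most some constant $T$, then every limit point of an infinite run is stationary. If $\mathcal R$ is bounded, every infinite run has a limit point.*

*Proof.* As before, Eq. (3) implies stationarity and Eq. (6) holds. Equation (7) holds with $L=(L_f+M)/[2\lambda_{\min}(A)]$. By Eq. (8), $t$ is increased only while $t\sigma_k<\theta$, and since $\tau_{\min}>1$ this happens finitely often in each iteration. At a stop, Eq. (9) with $C=L+t\sigma_k/2$ gives Eq. (3).

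If $t_{k,1}\le T$ for all $k$, then $t\sigma_k\le\max\{T\sigma_{\max},\tau_{\max}\theta\}$ at all times. Equations (9) and (10) then hold with $C=L+\frac12\max\{T\sigma_{\max},\tau_{\max}\theta\}$, and the passage to the limit is unchanged. The last assertion follows from compactness. □

### 3. The bound on the first penalty

The general statement in Ref. 5 (the second result labeled Theorem B.3) places no upper bound on $t_{k,1}$. Without such a bound, its assertion about limit points is false.

Take $\mathcal R=[-1,1]$, $f(x)=x^2/2$, $A=\sigma_k=1$, $B_k=0$, $x^0=1$, and $t_{k,1}=2^{k+2}$, with no acceleration. Suppose that $0<x^k\le1$. For $t=0$ the trial point is $-1$, which is rejected because $f(-1)\ge f(x^k)$ and $Q_{k,0}(-1)<0$. For $t=2^{k+2}$ the trial point is $z=(1-1/t)x^k$, and

$$f(z)-f(x^k)=\left(1-\frac1{2t}\right)Q_{k,0}(z)\le\alpha Q_{k,0}(z)<0,$$

so $z$ is accepted. Hence $x^k$ converges to

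$$\prod_{j\ge0}\left(1-2^{-j-2}\right)\in\left[\tfrac12,\tfrac34\right],$$

an interior point at which $f'\ne0$.

The proof of Lemma B.2 in Ref. 5 bounds the accepted parameter by $\tau_{\max}$ times the preceding one, and this fails when the preceding one is zero. The Hartree–Fock algorithm always has $t_{k,1}=1$, so the main theorem of Ref. 5 is unaffected, and Theorem 4.1 establishes it in full.

---

[1] V. R. Saunders and I. H. Hillier, Int. J. Quantum Chem. **7**, 699 (1973).

[2] P. Pulay, J. Comput. Chem. **3**, 556 (1982).

[3] E. Cancès and C. Le Bris, Math. Modell. Numer. Anal. **34**, 749 (2000).

[4] L. Thøgersen, J. Olsen, D. Yeager, P. Jørgensen, P. Sałek, and T. Helgaker, J. Chem. Phys. **121**, 16 (2004).

[5] J. B. Francisco, J. M. Martínez, and L. Martínez, J. Chem. Phys. **121**, 10863 (2004).

[6] J. M. Martínez and S. A. Santos, Math. Program. **68**, 267 (1995).

[7] J. B. Francisco, J. M. Martínez, and L. Martínez, J. Math. Chem. **40**, 349 (2006).

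[8] J. B. Francisco and F. S. V. Bazán, J. Comput. Appl. Math. **236**, 2717 (2012).

[9] E. Pauwels, *A note on stationarity in constrained optimization*, arXiv:2402.09831.

[10] A. Themelis, L. Stella, and P. Patrinos, SIAM J. Optim. **28**, 2274 (2018).

[11] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530.

[12] A. Y. Aravkin, R. Baraldi, and D. Orban, *A proximal quasi-Newton trust-region method for nonsmooth regularized optimization*, arXiv:2103.15993.

[13] S. vom Dahl, A. De Marchi, and C. Kanzow, *Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization*, arXiv:2605.11627.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria*, arXiv:1610.03446.

[15] Yu. Nesterov and B. T. Polyak, Math. Program. **108**, 177 (2006).

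[16] Yu. Nesterov, Math. Program. **140**, 125 (2013).

[17] D. G. Luenberger, *Linear and Nonlinear Programming* (Addison-Wesley, Reading, 1984).
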